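\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\Ltwo}[1]{\lVert#1\rVert_{L_2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Two Successors: An Elementary Proof of Identification\\
for Joint-Embedding World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A world model trained to predict its own embeddings can recover the hidden
state of its environment. Kaplowitz, Obahor and Schroeder de Witt proved this
for Gaussian dynamics driven by joint actions, by expanding the encoder in
Hermite bases adapted to each action. We prove their theorem in full without
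any expansion. Sampling two successors of one state shows that the best
constant $c$ in the key estimate satisfies $c\le\sqrt c$, and one Gaussian
integral shows that $c$ is finite. Hence $c\le1$. The proof uses no orthogonal
polynomials, no completeness or approximation theorem, and no singular value
decomposition.
\end{abstract}

\section{Introduction}

Joint-embedding predictive architectures (JEPAs) train an encoder by asking
that its next output be predictable from its current one. Nothing in this
objective refers to the physical state, so it takes a theorem to say that the
state is recovered. The main theorem of the MA-JEPA paper
\citep[Theorem~1]{ma} does so for action-conditioned Gaussian dynamics. Every
optimal whitened encoder is an orthogonal map of the state, and the transition
law can then be estimated from the embeddings.

The difficulty is to show that nonlinear features are harder to predict than
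linear ones, when a feature may be any square-integrable function. The existing
proof diagonalizes each transition on the whole space of such functions. This
takes a singular value decomposition and three facts about multivariate Hermite
polynomials: they form a complete orthogonal system, a diagonal Gaussian
transition rescales each of them, and rotations preserve the span of each
degree. From the full spectrum, the proof then keeps only a bound on the
largest nonlinear multiplier.

In this paper, we obtain that bound directly. We fix one feature and study a
single number, its correlation across a transition, as a function of the
transition matrix. We contribute the following.
\begin{enumerate}
\item A self-contained proof of the theorem under its original hypotheses,
including measurable encoders, nonsymmetric transition matrices and singular
noise. The Cauchy--Schwarz inequality and Bessel's inequality for finitely many
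functions replace the Hermite theory.
\item As a by-product, a weaker sufficient condition for identification
(Appendix~\ref{app:gap}), on which the main proof does not depend.
\end{enumerate}

\section{Preliminaries}

\subsection{Gaussian Pairs}

A \emph{contraction} is a matrix $B\in\R^{n\times n}$ with $\op B\le1$. A
\emph{$B$-pair} is a jointly Gaussian pair $(z,z')$ with both marginals
$\N(0,I_n)$ and $\E[z'z^\top]=B$. It can be realized as $z'=Bz+\xi$, with
$\xi\sim\N(0,I_n-BB^\top)$ independent of $z$. Swapping the two members gives
a $B^\top$-pair, so
\begin{equation}\label{eq:pair}
 z'\mid z\sim\N(Bz,\,I_n-BB^\top),\qquad
 z\mid z'\sim\N(B^\top z',\,I_n-B^\top B).
\end{equation}

\subsection{Prediction of Features}

For a scalar or vector function $v$ on $\R^n$, let $\Ltwo v^2=\E\|v(z)\|^2$
with $z\sim\N(0,I_n)$. When this is finite, set
$(T_Bv)(z)=\E[v(z')\mid z]$ for a $B$-pair. Among all functions of $z$, this
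one predicts $v(z')$ with the least mean squared error, namely
$\Ltwo v^2-\Ltwo{T_Bv}^2$.

\section{Related Work}

\subsection{Identification in Joint-Embedding Models}

\citet{klindt} use Hermite expansions to prove orthogonal identification for
the transition matrix $\rho I_n$. They also give an argument by Dirichlet
energy in the regime $\rho\to1$. \citet{zhang} apply the Hermite method to
additive Gaussian actions, while \citet{ma} apply it to a finite set of
actions, each with its own transition matrix. The last of these is the only
proof of Theorem~\ref{thm:main} that we know. We keep its split of the encoder
into a linear part and a residual, its trace calculation, and in substance its
short estimation argument. We replace its analysis of the residual.

\subsection{Gaussian Correlation Bounds}

The estimate needed for the residual, Lemma~\ref{lem:key} below, is known. It
is the second-order form of the inequality of \citet{gebelein}, and a case of
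Theorem~6 of \citet{npy}, who build on \citet{veraar} and prove it by Hermite
expansion. \citet{dks} obtain the first-order bound for sums of independent,
identically distributed variables, Gaussian or not. First order does not
suffice here, since it does not separate nonlinear features from linear ones.

Our proof of the lemma combines three classical ideas. Writing a squared
conditional mean as a correlation between two conditionally independent copies
is standard, for example in Gibbs sampling \citep{lwk}. The integral we compute
goes back, for $n=1$, to the mean square contingency of \citet{pearson}, which
\citet{lancaster} relates to correlations of nonlinear functions. Finally,
decay bounds for reversible Markov semigroups are known to improve themselves
to constant one \citep[Lemma~1.2]{cgr}, and our squaring step is a discrete
form of that principle. To our knowledge, the combination is new. None of
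these works is used as an input to the proof.

\section{Theoretical Background}\label{sec:theory}

\paragraph{The identification problem.}
We use the setting of \citet{ma}. The state $z\sim\N(0,I_n)$ is independent of
the joint action $A$, which takes finitely many values. Each action $a$ has a
contraction $B_a$, and given $A=a$ the state and its successor $(z,z')$ form a
$B_a$-pair. Put
\[
 \Sigma_B=\E[B_AB_A^\top],\qquad \beta_B=\E\op{B_A}^4,\qquad
 \kappa_B=\lambda_{\min}(\Sigma_B)-\beta_B,
\]
and suppose that $\kappa_B>0$. An encoder, composed with the observation map,
is a measurable function $h:\R^n\to\R^n$. It is required to be whitened, that
is, $\E h(z)=0$ and $\operatorname{Cov}(h(z))=I_n$. With a predictor
$J_\omega$, it incurs the loss
\[
 \mathcal L=\E\|h(z')-J_\omega(h(z),A)\|^2 .
\]
The classes of encoders and predictors are arbitrary, except that for some
orthogonal $Q_0$ they include the reference pair $h_0(z)=Q_0z$,
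$J_{\omega_0}(y,a)=Q_0B_aQ_0^\top y$.

\paragraph{The transition estimator.}
Fix an encoder and draw $m$ independent copies of $(y,A,y')=(h(z),A,h(z'))$.
Among the copies with action $a$, average $y'y^\top$ to get
$\widehat C_{m,a}$, and average
$(y'-\widehat C_{m,a}y)(y'-\widehat C_{m,a}y)^\top$ to get
$\widehat V_{m,a}$. The estimate is
$\widehat P_m(\cdot\mid y,a)=\N(\widehat C_{m,a}y,\widehat V_{m,a})$. An
arbitrary fixed Gaussian is used until $a$ has appeared.

\begin{theorem}[Identification and transition consistency; \citealp{ma}]
\label{thm:main}
The least admissible loss is $\mathcal L^\star=n-\tr\Sigma_B$. If a pair
attains it, then its encoder $h$ has the following properties.
\begin{enumerate}
\item[(i)] For some orthogonal $Q$, we have $h(z)=Qz$ almost surely.
\item[(ii)] A version of the law of $y'$ given $y$ and $A=a$ is
\[
 P(\cdot\mid y,a)=\N(QB_aQ^\top y,\;I_n-QB_aB_a^\top Q^\top).
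\]
\item[(iii)] Let $y\in\R^n$ and $\Pr(A=a)>0$. Almost surely,
$\widehat P_m(\cdot\mid y,a)\to P(\cdot\mid y,a)$ weakly as $m\to\infty$, and
also in total variation if $\op{B_a}<1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\section{Method}\label{sec:method}

We regress the encoder on the state and bound the predictability of what
remains. Each coordinate of the residual is uncorrelated with all affine
functions, and this is the only property of it that we use.

\begin{lemma}[Predictability of a nonlinear feature]\label{lem:key}
Let $v:\R^n\to\R$ satisfy $\Ltwo v<\infty$, $\E v(z)=0$ and $\E[v(z)z]=0$.
Then for every contraction $B$,
\[
 \Ltwo{T_Bv}^2\le\op B^4\,\Ltwo v^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. It normalizes $\Ltwo v=1$ and makes
two observations about $q(B)=\E[v(z)v(z')]$, the correlation of $v$ across a
$B$-pair.

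\paragraph{Two successors.}
Two independently drawn successors of one state form a $BB^\top$-pair. This
gives $q(B)^2\le\Ltwo{T_Bv}^2=q(BB^\top)$. It therefore suffices to bound
$q(S)$ for symmetric $S$, and for these $q(S)^2\le q(S^2)$.

\paragraph{Weak dependence.}
The constant and linear functions account for all the dependence in an
$S$-pair up to first order in $S$. Hence $|q(S)|\le c\op S^2$ for some finite
$c$. The size of $c$ is irrelevant, because $q(S)^2\le q(S^2)$ turns any valid
constant $c$ into the valid constant $\sqrt c$.

\section{Conclusion and Future Work}

We proved the identification theorem of \citet{ma} without diagonalizing the
transition operators. The bound on nonlinear features follows from an estimate
near independence, together with the closure of Gaussian pairs under sampling
two successors. Since no eigenfunctions are computed, it is natural to ask
whether the argument applies to latent dynamics whose spectrum is unknown.

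\begin{thebibliography}{99}

\bibitem[Cattiaux et~al.(2010)]{cgr}
P.~Cattiaux, A.~Guillin, and C.~Roberto.
Poincar\'e inequality and the $L^p$ convergence of semi-groups.
arXiv:1003.0784, 2010.

\bibitem[Dembo et~al.(2001)]{dks}
A.~Dembo, A.~Kagan, and L.~A. Shepp.
Remarks on the maximum correlation coefficient.
\emph{Bernoulli}, 7(2):343--350, 2001.

\bibitem[Gebelein(1941)]{gebelein}
H.~Gebelein.
Das statistische Problem der Korrelation als Variations- und Eigenwertproblem
und sein Zusammenhang mit der Ausgleichsrechnung.
\emph{Z. Angew. Math. Mech.}, 21:364--379, 1941.

\bibitem[Kaplowitz et~al.(2026)]{ma}
B.~G. Kaplowitz, O.~J. Obahor, and C.~Schroeder de Witt.
MA-JEPA: Joint-embedding world models for multi-agent reinforcement learning.
arXiv:2609.33563, 2026.

\bibitem[Klindt et~al.(2026)]{klindt}
D.~Klindt, Y.~LeCun, and R.~Balestriero.
When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

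\bibitem[Lancaster(1958)]{lancaster}
H.~O. Lancaster. The structure of bivariate distributions.
\emph{Ann. Math. Statist.}, 29:719--736, 1958.

\bibitem[Liu et~al.(1994)]{lwk}
J.~S. Liu, W.~H. Wong, and A.~Kong.
Covariance structure of the Gibbs sampler with applications to the comparisons
of estimators and augmentation schemes.
\emph{Biometrika}, 81:27--40, 1994.

\bibitem[Nourdin et~al.(2018)]{npy}
I.~Nourdin, G.~Peccati, and X.~Yang.
Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality.
arXiv:1812.08838, 2018.

\bibitem[Pearson(1904)]{pearson}
K.~Pearson.
\emph{On the Theory of Contingency and Its Relation to Association and Normal
Correlation}. Drapers' Company Research Memoirs, Biometric Series I, 1904.

\bibitem[Scheff\'e(1947)]{scheffe}
H.~Scheff\'e. A useful convergence theorem for probability distributions.
\emph{Ann. Math. Statist.}, 18:434--438, 1947.

\bibitem[Veraar(2009)]{veraar}
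M.~Veraar.
Correlation inequalities and applications to vector-valued Gaussian random
variables and fractional Brownian motion.
\emph{Potential Anal.}, 30:341--370, 2009.

\bibitem[Zhang et~al.(2026)]{zhang}
X.~Zhang, Y.~Guan, B.~Zhang, H.~Li, Y.-Q. Zhang, and S.~E. Li.
On the identifiability of controlled world models. arXiv:2607.22430, 2026.

\end{thebibliography}

\appendix

\section{Comparing the Two Proofs}

Table~\ref{tab:compare} lists the steps that differ. The Hermite proof is brief
on the page because it quotes the facts in the middle column. Every step in the
right column is carried out in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering\small
\caption{How each proof handles the nonlinear residual.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.24\linewidth}p{0.37\linewidth}p{0.31\linewidth}@{}}
\toprule
\textbf{Task} & \textbf{\citet{ma}} & \textbf{This paper}\\
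\midrule
Cover every feature in $L_2$
& Completeness of the multivariate Hermite polynomials
& Bessel's inequality for $n^2+2$ functions\\
Cover every contraction
& Singular value decomposition, and rotation invariance of each degree
& Two successors\\
Obtain the factor $\op B^4$
& Multipliers of all degrees, from the generating function
& One integral, then $c\le\sqrt c$\\
Remove the cross term
& Orthogonality of distinct degrees
& $\E[z\mid z']=B^\top z'$\\
\bottomrule
\end{tabular}
\end{table}

\section{Identification Under a Weaker Gap Condition}\label{app:gap}

The squaring step also works after averaging over actions. With $\|\cdot\|_F$
the Frobenius norm, define
\[
 \beta^\star=\max\bigl\{\E\|B_A^\top HB_A\|_F^2:\ H=H^\top,\ \|H\|_F=1\bigr\}
 \le\beta_B .
\]

\begin{proposition}[Averaged predictability]\label{prop:gap}
Every $v$ as in Lemma~\ref{lem:key} satisfies
$\E_A\Ltwo{T_{B_A}v}^2\le\beta^\star\Ltwo v^2$. Consequently,
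Theorem~\ref{thm:main} remains true when $\kappa_B>0$ is weakened to
$\lambda_{\min}(\Sigma_B)>\beta^\star$.
\end{proposition}

For example, let $A$ be uniform on $\{1,\dots,n\}$ and let
$B_a=\rho\,e_ae_a^\top$ with $0<\rho<1$. Then $\Sigma_B=(\rho^2/n)I_n$,
$\beta_B=\rho^4$ and $\beta^\star=\rho^4/n$. The original condition requires
$\rho^2<1/n$, whereas the weaker one holds for every such $\rho$.

\section{Proofs of Theoretical Results}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
We may assume $\Ltwo v=1$. Let $q(B)=\E[v(z)v(z')]$ for a $B$-pair, so that
$|q|\le1$.

\emph{Two successors.}
Let $z'=Bz+\xi'$ and $z''=Bz+\xi''$, where $z,\xi',\xi''$ are independent and
$\xi',\xi''\sim\N(0,I_n-BB^\top)$. Then $(z',z'')$ is a $BB^\top$-pair whose
members are independent given $z$. By Cauchy--Schwarz,
\begin{equation}\label{eq:square}
 q(B)^2=\bigl(\E[v(z)\,T_Bv(z)]\bigr)^2\le\Ltwo{T_Bv}^2
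 =\E[v(z')v(z'')]=q(BB^\top).
\end{equation}

\emph{Weak dependence.}
Let $S$ be symmetric with $\op S<1$, and let $\varphi$ and $p$ be the densities
of $\N(0,I_n)$ and $\N(0,I_n-S^2)$. By \eqref{eq:pair}, the density of an
$S$-pair with respect to $\mu=\varphi(u)\varphi(w)\,du\,dw$ can be written in
two ways:
\[
 k(u,w)=\frac{p(w-Su)}{\varphi(w)}=\frac{p(u-Sw)}{\varphi(u)} .
\]
By the hypotheses on $v$, the functions $1$, $w_iu_j$ $(1\le i,j\le n)$ and
$v(u)v(w)$ are orthonormal in $L_2(\mu)$. Their inner products with $k$ are
their means under the $S$-pair, namely $1$, $S_{ij}$ and $q(S)$. Bessel's
inequality gives
\[
 1+\tr S^2+q(S)^2\le\int k^2\,d\mu
 =\iint p(u-Sw)\,p(w-Su)\,du\,dw=\frac1{\det(I_n-S^2)},
\]
because the substitution $(u,w)\mapsto(u-Sw,\,w-Su)$ has determinant
$\det(I_n-S^2)$. As $S\to0$, the right side is $1+\tr S^2+O(\op S^4)$, so
$q(S)=O(\op S^2)$.

\emph{The constant.}
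Since also $|q|\le1$, there is a least finite $c\ge0$ such that
$|q(S)|\le c\op S^2$ for all symmetric contractions $S$. By \eqref{eq:square},
$q(S)^2\le q(S^2)\le c\op S^4$. Minimality gives $c\le\sqrt c$, so $c\le1$.
Hence $\Ltwo{T_Bv}^2=q(BB^\top)\le\op B^4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Identification.}
For an admissible pair, set $M=\E[h(z)z^\top]$ and $\nu(z)=h(z)-Mz$. Then
$\E\nu(z)=0$ and $\E[\nu(z)z^\top]=0$, so whitening reads
$I_n=MM^\top+\E[\nu\nu^\top]$. Thus $M$ is a contraction, and
$D=I_n-M^\top M$ is positive semidefinite with $\tr D=\Ltwo\nu^2$.

For a $B$-pair we have $T_Bh=MBz+T_B\nu$. The two terms are orthogonal, since
conditioning on $z$ and then on $z'$ gives, by \eqref{eq:pair},
\[
 \E[T_B\nu(z)\,z^\top]=\E[\nu(z')z^\top]=\E[\nu(z')z'^\top]B=0 .
\]
Lemma~\ref{lem:key}, applied to each coordinate of $\nu$, now yields
$\Ltwo{T_Bh}^2\le\tr(MBB^\top M^\top)+\op B^4\Ltwo\nu^2$. Given $A=a$, the
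prediction $J_\omega(h(z),a)$ is a function of $z$, so it does no better than
$T_{B_a}h$. Averaging over actions,
\begin{equation}\label{eq:loss}
 \mathcal L\ge n-\E_A\Ltwo{T_{B_A}h}^2
 \ge\mathcal L^\star+\tr(\Sigma_BD)-\beta_B\Ltwo\nu^2
 \ge\mathcal L^\star+\kappa_B\Ltwo\nu^2 .
\end{equation}
The reference pair has loss $\E\|z'-B_Az\|^2=\mathcal L^\star$, which is
therefore the minimum. At any minimizer, \eqref{eq:loss} forces $\nu=0$ almost
surely, and then $MM^\top=I_n$. This proves (i) with $Q=M$. Given $A=a$, the
pair $(y,y')=(Qz,Qz')$ is a $C_a$-pair with $C_a=QB_aQ^\top$, so (ii) follows
from \eqref{eq:pair}.

\emph{Transition estimation.}
Let $\Pr(A=a)>0$. Stack the $i$th sample as $s_i=(y_i,y_i')\in\R^{2n}$. By the
strong law, almost surely the following ratio is eventually defined and
converges:
\[
 G_m=\frac{\sum_{i\le m}\mathbf 1\{A_i=a\}\,s_is_i^\top}
          {\sum_{i\le m}\mathbf 1\{A_i=a\}}
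 \longrightarrow\begin{pmatrix}I_n&C_a^\top\\ C_a&I_n\end{pmatrix}.
\]
The lower left block of $G_m$ is $\widehat C_{m,a}$, and
$\widehat V_{m,a}=K_mG_mK_m^\top$ with $K_m=[\,-\widehat C_{m,a}\ \ I_n\,]$.
So $\widehat C_{m,a}\to C_a$ and $\widehat V_{m,a}\to I_n-C_aC_a^\top$. For
every $y$ the Gaussian characteristic functions then converge, which gives weak
convergence. If $\op{B_a}<1$, then $I_n-C_aC_a^\top$ is invertible, so the
estimates eventually have densities $p_m$, and these tend pointwise to the
density $p_\infty$ of $P(\cdot\mid y,a)$. As in \citet{scheffe}, the total
variation distance $\int(p_\infty-p_m)_+$ tends to zero by dominated
convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gap}}]
Take $\Ltwo v=1$ and $q$ as above. For a random contraction $R$ with finitely
many values, let $\Phi_R(H)=\E[RHR^\top]$. This acts on symmetric matrices with
the Frobenius inner product, and we write $\|\Phi_R\|$ for its operator norm.
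Lemma~\ref{lem:key} and \eqref{eq:square} give
$|q(R)|\le\op R^2\le\tr RR^\top$, so
$|\E q(R)|\le\tr\Phi_R(I_n)\le n\|\Phi_R\|$. Let $c\le n$ be the least constant
with $|\E q(R)|\le c\|\Phi_R\|$ for all such $R$.

Draw the two successors using $R$ and an independent copy $R'$. Given these
matrices, they form an $R'R^\top$-pair. Since
$\Phi_{R'R^\top}=\Phi_R\Phi_R^*$, the computation in \eqref{eq:square} becomes
\[
 (\E q(R))^2\le\Ltwo{\E_RT_Rv}^2=\E q(R'R^\top)\le c\|\Phi_R\|^2 .
\]
Again $c\le\sqrt c$, so $c\le1$. For $R=B_AB_A^\top$, the map $\Phi_R$ is
self-adjoint with quadratic form $\E\|B_A^\top HB_A\|_F^2$, so its norm is
$\beta^\star$. Thus $\E_A\Ltwo{T_{B_A}v}^2=\E q(R)\le\beta^\star$. We may
therefore replace $\beta_B$ by $\beta^\star$ in $\kappa_B$ and in
\eqref{eq:loss}, and the rest of the proof of Theorem~\ref{thm:main} is
unchanged.
\end{proof}

\end{document}
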